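\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\N}{\mathcal N}

\title{Completing a Blocker Proves the Co-Rank-Two Core Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committee lies in the Hare core when no group of voters can spend its
proportional share of the seats on a set that all its members strictly
prefer.  For approval elections with at least two seats and at most two
disapprovals per voter, Fang showed that every optimum of a two-stage
coverage rule lies in the Hare core.  We give a shorter proof of the full
theorem.  Given a blocking set, fill its empty seats to obtain a committee.
With three or more seats, every such completion is better under the rule than
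the blocked committee.  With two seats, at least one is.  One chain of
inequalities thus replaces the probability lemma, the polynomial inequality,
and the averaging step of the original proof.
\end{abstract}

\section{Introduction}

Let $\N$ be a finite set of voters and $C$ a set of $m$ candidates.  A
\emph{committee} is a $k$-element subset of $C$.  Voter $i$ approves
$A_i\subseteq C$, disapproves $H_i=C\setminus A_i$, and has utility
$u_i(X)=|A_i\cap X|$ for $X\subseteq C$.  Voters carry positive weights $w_i$
of total one, and $w(S)$ is the weight of a group $S$.  Voters of weight zero
would affect nothing below and are discarded.  The \emph{gainers} of a
nonempty target $T\subseteq C$ against a committee $W$ are the members of
$S=\{i:u_i(T)>u_i(W)\}$, and $T$ \emph{blocks} $W$ if
\begin{equation}\label{eq:block}
  w(S)\ge\frac{|T|}{k}.
\end{equation}
The \emph{Hare core} is the set of unblocked committees.

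This notion is due to Aziz et al.~\cite{aziz2017}.  Nonemptiness was first
established in special cases, among them one-dimensional
domains~\cite{pierczynski2022} and elections with $k\le8$ or
$m\le15$~\cite{peters2025}.  Fang~\cite{fang2026} treated the
\emph{co-rank-two} domain, where $|H_i|\le2$ for all $i$, and showed that
every optimum of an explicit rule is in the core.  Becker, Greger, and
Peters~\cite{becker2026} have since proved nonemptiness for all approval
elections by maximizing a harmonic entropy over committees and payment
systems; see also Casey~\cite{casey2026}.  Their theorem contains Fang's
existence statement.  Its proof is much longer, however, and it concerns a
different rule.  The simplest earlier proof of Fang's theorem known to us is
the original one.

The main work in that proof concerns targets of size $k-1$.  It computes the
probability that a random $(m-k)$-set meets a given pair, bounds this
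probability by a polynomial inequality in $k$ and $m-k$, and averages over
all committees.  We remove these three steps by comparing the optimum with a
committee that contains the alleged blocker.  The gainers hold at least half
of the weight.  They all have the lowest possible utility in the blocked
committee, and none of them has it in the new one.

The theorem and the rule are Fang's.  So are the identification of the
possible gainers and the treatment of size-$k$ targets, which we reprove in
terms of utilities.  Turning a violation into a better-scoring committee is a
standard pattern, used for Proportional Approval Voting
in~\cite{aziz2017}.  Building a committee around a blocker also occurs in the
recursive rule of Peters~\cite{peters2025}.  Our contribution is to notice
that, in this domain, filling the blocker's empty seats already finishes the
proof.

\section{Selection rule and main theorem}

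For $m>k$, Fang's rule returns $C\setminus B$, where $B$ is a set of $m-k$
candidates that lexicographically maximizes the pair
\[
  e(B)=w\bigl(\{i:|H_i|=2,\ H_i\cap B\ne\varnothing\}\bigr),
  \qquad
  j(B)=\sum_i w_i|H_i\cap B|.
\]

\begin{theorem}[Co-rank-two core theorem, Fang~\cite{fang2026}]\label{thm:main}
Let $m\ge k\ge2$, and suppose that each voter disapproves at most two
candidates.  Then the Hare core is nonempty.  If $m>k$, it contains
$C\setminus B$ for every lexicographic maximizer $B$ of $(e,j)$, so the rule
returns a core committee however ties are broken.
\end{theorem}

It helps to read the rule in terms of utilities.  Every committee
$W=C\setminus B$ satisfies $u_i(W)=k-|H_i\cap W|\ge k-2$.  Call voter $i$
\emph{poor in $W$} if $u_i(W)=k-2$, and put
\[
  f(W)=w\bigl(\{i:i\text{ is poor in }W\}\bigr),
  \qquad
  U(W)=\sum_i w_i\,u_i(W).
\]
A voter is poor exactly when $H_i$ is a pair disjoint from $B$, so
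$e(B)+f(W)$ does not depend on $W$.  Neither does $j(B)-U(W)$, because
$|H_i\cap B|-u_i(W)=|H_i|-k$.  The rule therefore \emph{minimizes the poor
weight $f$ and, subject to that, maximizes the welfare $U$}.

\section{Proof}

If $m=k$, nobody can gain against the committee $C$.  So let $m>k$, let $W$
be any optimum of the rule, and suppose that $T$ blocks $W$ with gainer set
$S$.  By \eqref{eq:block}, $S$ is nonempty and $|T|\le k$.  Call a committee
$X\supseteq T$ a \emph{completion} of $T$.  Each gainer $i$ satisfies
\begin{equation}\label{eq:gain}
  k-2\le u_i(W)<u_i(T)\le|T|.
\end{equation}
In particular, \emph{no gainer is poor in any completion}.

\subsection{Targets of size \texorpdfstring{$k$}{k}}

By \eqref{eq:block}, every voter is a gainer.  Hence $f(T)=0$ and
$U(T)>U(W)$, contrary to the choice of $W$.

\subsection{Targets of size less than \texorpdfstring{$k$}{k}}

Now \eqref{eq:gain} forces $|T|=k-1$ and makes every gainer poor in $W$.
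Since $W$ minimizes $f$, every completion $X$ satisfies
\begin{equation}\label{eq:chain}
  \frac{k-1}{k}\le w(S)\le f(W)\le f(X)\le 1-w(S)\le\frac1k.
\end{equation}
This is impossible for $k\ge3$.

For $k=2$, equality holds throughout.  Thus there is a voter outside $S$,
and $f(X)=1-w(S)$ shows that she is poor in every completion $X$; that is,
she approves no member of it.  The completions cover $C$, so she disapproves
all $m\ge3$ candidates.  This contradiction proves
Theorem~\ref{thm:main}.\qed

\section{Exact checks}

Two small profiles show the role of each step.  The proof does not depend on
them.

Take $k=2$, $C=\{a,b,c,d\}$, and two voters of weight $1/2$ who disapprove
$\{a,b\}$ and $\{c,d\}$, respectively.  The committee $\{a,b\}$ has $f=1/2$
and is blocked by $\{c\}$.  The completion $\{c,d\}$ also has $f=1/2$,
whereas $\{a,c\}$ has $f=0$.  All committees have $U=1$.  With two seats,
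therefore, an arbitrary completion need not be an improvement, and welfare
alone does not ensure stability.

Next take any $m>k\ge2$ and a single voter who disapproves only $a$.  Then
$f$ vanishes identically, but a committee containing $a$ is blocked by any
committee avoiding $a$.  Hence the second objective cannot be dropped either.

\section{Scope and open boundary}

The proof covers every tied optimum and every target, including targets that
meet $W$ or reach their quota exactly.  The weights may be arbitrary positive
reals.

Since committee utilities take only the values $k-2$, $k-1$, and $k$, the
rule is weighted leximin: it minimizes the weight at the lowest utility level
and then at the next.  Leximin can fail once three disapprovals are allowed.
Let $k\ge4$ and $m=k+1$, and take two voters of weights $(k-1)/k$ and $1/k$
whose disapproval sets are disjoint, with $|H_1|=2$ and $|H_2|=3$.  To keep
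voter~2 above utility $k-3$, leximin omits a member of $H_2$.  Voter~1 then
has utility $k-2$ and blocks with her $k-1$ approved candidates.

The completion argument itself does extend to more disapprovals, provided
that the committee is large.

\begin{proposition}\label{prop:large}
Let $r\ge1$ be an integer and $m\ge k\ge r^2$, and suppose that each voter
disapproves at most $r$ candidates.  Then every committee maximizing $U$ is
in the Hare core.
\end{proposition}

\begin{proof}
All committee utilities lie between $k-r$ and $k$.  If $T$ blocks $W$ with
gainer set $S$, then $k-r+1\le|T|\le k$, and so $w(S)\ge(k-r+1)/k$.  In
passing from $W$ to a completion $X$ of $T$, each gainer gains at least one
and each other voter loses at most $r$.  Hence
\[
  U(X)-U(W)\ge\frac{k-r+1}{k}-r\cdot\frac{r-1}{k}=\frac{k+1-r^2}{k}>0,
\]
and $W$ does not maximize $U$.
\end{proof}

Fang asks whether another objective can carry the argument beyond co-rank
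two.  For three disapprovals and $k\ge9$, Proposition~\ref{prop:large} shows
that it is enough to elect $k$ candidates of greatest approval weight.  We do
not claim that the threshold $r^2$ is sharp.  For $r\ge3$ and $k<r^2$, the
core is nonempty by~\cite{becker2026}, but we do not know whether a
completion argument can show this.

\section*{Reproducibility and AI assistance}

This note was written by an AI system.  No code was run, and every argument
can be checked by hand from the text.

\end{document}
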